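# Robustness of Linear Classifiers to Targeted Data Poisoning Is Hard to Approximate within d/polylog(d)

Claude

*Autonomous unpublished manuscript*

## Abstract

In targeted data poisoning, an adversary corrupts the training data so that a chosen test point receives a chosen label. The robustness of a dataset is the least number of label flips that this takes. Gupta et al. (2025) proved that deciding robustness is NP-complete for linear classifiers, and proposed computing lower and upper bounds instead. We determine, up to a polylogarithmic factor, how close such bounds can be guaranteed to be. In $d$ dimensions, random sampling brings them within a factor $d/\log d$ in polynomial time. We prove that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm achieves the factor $d/(\log d)^c$, where $c$ is an absolute constant. Under the randomized form of this assumption, every $c>5$ is ruled out. The strongest earlier hardness results, which come from coding theory, give the factor $d^{1-\varepsilon}$. Our main tool is a sketch that reduces the dimension of a hard instance to nearly the size of its gap.

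## 1 Introduction

*Data poisoning* attacks a learned model through the data on which it is trained. In a *targeted* attack, the adversary cares about the prediction at one test point. Gupta et al. (2025) study an adversary who flips training labels and knows only that the victim uses a linear classifier. They call the least number of flips that permits the desired prediction the *robustness* $r$ of the dataset.

Their main theorem states that comparing $r$ with a threshold is NP-complete. They therefore compute an interval $[\check r,\hat r]$ that contains $r$. Such an interval can be wide. On their Census Income dataset, for example, its endpoints average about 87 and 2542. NP-completeness does not say whether wide intervals are avoidable, so we ask:

> *How small a ratio $\hat r/\check r$ can a polynomial-time algorithm guarantee?*

We show that the answer is $d/(\log d)^{\Theta(1)}$, where $d$ is the number of features.

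The paper has three contributions. The first is a deterministic reduction that creates any prescribed gap $g$ in robustness, using a dimension that is linear in $g$ up to logarithmic factors. It gives hardness within $d/\mathrm{polylog}(d)$ under either of the assumptions $\mathrm{FPT}\ne\mathrm{W}[1]$ and $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. The second is a randomized version, which places the exponent of the logarithm between 1 and 5. Third, we transfer these bounds to a victim who minimizes training error, to Tukey depth, and to minimizing the errors of a halfspace. The proofs do not use the PCP theorem.

## 2 Related Work

Robustness is closely tied to minimizing the errors of a halfspace, which is NP-hard (Johnson and Preparata 1978). That problem is NP-hard to approximate within any constant, and is hard within $2^{(\log d)^{1-\varepsilon}}$ unless NP has quasipolynomial-time algorithms (Arora et al. 1997; Amaldi and Kann 1998). The best known ratio in polynomial time is $O(d/\log d)$; see Daniely, Linial, and Shalev-Shwartz (2014). Munteanu, Omlor, and Phillips (2026) study a different question, the dependence of the running time on $d$.

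Polynomial hardness factors have recently been obtained for codes and lattices. Following a result of OpenAI on the closest vector problem, Song proved that the nearest codeword problem for binary codes of length $n$ is NP-hard within $n^{1-\varepsilon}$; see Gao (2026). The work closest to ours is Hair and Sahai (2026), which gives the same factor for minimum distance over every field, including the reals. Guessing a nonzero coordinate and replacing each equation by two inequalities transfers this to robustness, with factor $d^{1-\varepsilon}$ for each fixed $\varepsilon>0$. We replace the loss $d^{\varepsilon}$ by a fixed power of $\log d$. Our argument relies on inequalities and gives no new bound for codes.

Several ingredients have earlier sources. Tables joined by projection equations appear in Dinur et al. (2003). Hair and Sahai combine such tables with a lossless expansion bound, as we do in a different construction. Our tables are also related to the list assignments of Guruswami, Ren, and Sandeep (2024), and we hash along a tree in the manner of Merkle (1987). Our sketch takes a minimum over buckets, as in Count-Min (Cormode and Muthukrishnan 2005). Within a bucket it uses the point queries by nearly orthogonal vectors of Nelson, Nguyen, and Woodruff (2014). Umans (1999) used dispersers to amplify inapproximability. The new step is to impose linear inequalities on a sketch so that even a dishonest sketch decodes to a sparse approximate solution.

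## 3 Problem Setting

### 3.1 Preliminaries

A linear classifier on $\mathbb R^d$ is a function $f_{\mathbf w,b}(x)=\operatorname{sign}(\langle\mathbf w,x\rangle+b)$, with $\operatorname{sign}(0)=+1$. Logarithms are to base 2, and $z_+=\max(z,0)$. Distance between probability distributions means total variation distance.

A *2-CSP* $\Phi$ has $k\ge2$ variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a nonempty relation $R_{ij}\subseteq\Sigma^2$ for each $i<j$. It is satisfiable if some $z\in\Sigma^k$ has $(z_i,z_j)\in R_{ij}$ for all $i<j$. Both $k$-Clique and 3-Coloring have this form.

The assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ says that $k$-Clique on $n$ vertices cannot be solved in time $F(k)n^{O(1)}$ for any computable $F$. Its *randomized form* also excludes bounded-error algorithms. We write $\mathrm{SUBEXP}=\bigcap_{\theta>0}\mathrm{DTIME}(2^{n^\theta})$.

### 3.2 Threat Model

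We use the model of Gupta et al. (2025). The victim holds a clean dataset $\mathcal D_c=\{(x_i,y_i)\mid i\in[m]\}$ with labels in $\{+1,-1\}$. The attacker has a target $(x_t,y_t)$, where $x_t$ is not a training point, and flips some training labels. The victim then learns a linear classifier. The attack succeeds if this classifier maps $x_t$ to $y_t$.

### 3.3 Robustness

The robustness $r$ is the least number of flips after which some linear classifier agrees with all training labels and with the target. Equivalently,
$$r=\min_{f_{\mathbf w,b}(x_t)=y_t}\ \bigl|\{i: f_{\mathbf w,b}(x_i)\ne y_i\}\bigr|.$$
An *$\alpha(d)$-approximation* is an algorithm that, for all sufficiently large $d$, returns bounds with $\check r\le r\le\hat r\le\alpha(d)\,\check r$. A randomized algorithm must do so with probability at least $2/3$.

## 4 Approximating Robustness

Our main theorem creates an arbitrary gap at nearly linear cost in dimension.

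**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following behavior. The input is a 2-CSP $\Phi$ with $k$ variables over $\Sigma$, and an integer $g\ge2$. Put $\ell=\log(k|\Sigma|g)$. In time $(k|\Sigma|g)^{O(1)}$, the algorithm outputs a linearly separable dataset with $d$ integer features, a target, and an integer $\kappa\ge1$ such that:*

1. *if $\Phi$ is satisfiable, then $r\le\kappa$;*
2. *if $\Phi$ is unsatisfiable, then $r>g\kappa$;*
3. *$d\le g\,(k\ell)^C$.*

*A randomized algorithm with the same running time achieves $d\le g\,k^C\ell^5$, with items 1 and 2 holding with probability at least $2/3$.*

**Corollary 2.** *The following hold even for linearly separable datasets.*

- *(a) There is an absolute constant $c$ such that, unless $\mathrm{FPT}=\mathrm{W}[1]$, robustness has no deterministic polynomial-time $d/(\log d)^c$-approximation.*
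- *(b) Under the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, it has no randomized polynomial-time $d/(\log d)^{5+\varepsilon}$-approximation for any $\varepsilon>0$.*
- *(c) If it has a deterministic polynomial-time $d/(\log d)^c$-approximation for every constant $c$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* A $g$-approximation decides $\Phi$, since $\Phi$ is satisfiable exactly when $\check r\le\kappa$. By adding zero features, we may assume $d\ge g$. Instances of bounded size are solved directly.

(a) Start from $k$-Clique on $n\ge k$ vertices and take $g=n2^k$. Then $k\le\log g$ and $\ell\le3\log g$, so $k\ell\le(\log g)^3$. Hence $d/(\log d)^{3C}\le g$, and the total running time is $(n2^k)^{O(1)}$.

(b) We may assume that $C$ and $1/\varepsilon$ are integers. Use the randomized reduction with $g=n\cdot2^{(3^5k^C)^{1/\varepsilon}}$. Then $k^C\ell^5\le3^5k^C(\log g)^5\le(\log g)^{5+\varepsilon}$, so $d/(\log d)^{5+\varepsilon}\le g$. Repeating the approximation algorithm and taking a majority decides $k$-Clique with bounded error in time $F(k)n^{O(1)}$.

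(c) Start from 3-Coloring on $k$ vertices, fix a rational $\theta\in(0,1)$, and take $g=2^{\lceil k^\theta\rceil}$. For large $k$ we have $(k\ell)^C\le k^{2C}\le(\log g)^{2C/\theta}$. The approximation with $c=2C/\theta$ therefore decides 3-Coloring in time $2^{O(k^\theta)}$. Here $\theta$ is arbitrarily small. ∎

Taking $g=k^{\lceil2C/\varepsilon\rceil}$ for 3-Coloring recovers NP-hardness within $d^{1-\varepsilon}$, and in particular the hardness theorem of Gupta et al. An assumption stronger than $\mathrm P\ne\mathrm{NP}$ is to be expected in Corollary 2, because the factors there are achievable in randomized quasipolynomial time (Section 4.5).

Sections 4.1–4.4 prove Theorem 1. We encode $\Phi$ in a small number of large tables, and express their consistency by equations with at most three variables. We then replace the variables by a short sketch, and turn the resulting inequalities into training points.

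By adding unconstrained variables, assume that $k$ is a power of two. Throughout, let
$$\delta=\frac1{3k^4},\qquad L=(k|\Sigma|g)^{C_1},$$
where the integer constant $C_1\ge1$ is chosen in Section 4.4. Until then, constants hidden in $O(\cdot)$ do not depend on $C_1$.

### 4.1 Short Labels via Hashing

Place the variables at the leaves of a complete binary tree. Identify each node $v$ with the set of variables below it, and write $v_0,v_1$ for its children.

A *hash family* with $D$ seeds and range $\Omega$ consists, for each seed $s\in[D]$, of maps $h_{i,s}:\Sigma\to\Omega$ at the leaves and maps $F_{v,s}:\Omega^2\to\Omega$ at the internal nodes. These define maps $h_{v,s}:\Sigma^v\to\Omega$ by
$$h_{v,s}(z)=F_{v,s}\bigl(h_{v_0,s}(z|_{v_0}),\,h_{v_1,s}(z|_{v_1})\bigr).\tag{1}$$
Call the family *decodable* if the following holds for every node $v$ and every distribution $\mu$ on $\Sigma^v$ with support of size at most $DL$. There are maps $\mathrm{dec}_s:\Omega\to\Sigma^v$ with
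$$\frac1D\sum_{s}\Pr_{Z\sim\mu}\bigl[\mathrm{dec}_s(h_{v,s}(Z))\ne Z\bigr]\le\delta.$$
The decoders may depend on $\mu$. They are used only in the analysis.

**Lemma 3.** *A decodable hash family with $L^2\le|\Omega|\le L^{O(1)}$ can be constructed in time $L^{O(1)}$. This can be done deterministically with $D=(k\log L)^{O(1)}$, or with failure probability at most $1/10$ and $D=6k^6$.*

The proof is in the Appendix. Fix such a family.

A *view* is either a seed or a pair $\{i,j\}$ of variables. For $\rho=\{i,j\}$, let $h_{v,\rho}(z)$ be the restriction of $z$ to $v\cap\{i,j\}$, encoded injectively in $\Omega$. This is possible because $|\Omega|\ge|\Sigma|^2$. These maps also obey (1), for suitable maps $F_{v,\rho}$.

We create the following *tables*, where $s$ ranges over seeds and $\rho,\sigma$ range over views. The last column gives the label intended for a satisfying assignment $z$, with restrictions of $z$ left implicit.

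| Table | Labels | Intended label |
|---|---|---|
| $V(i)$, for a leaf $i$ | $\Sigma$ | $z_i$ |
| $E(i,j)$, for $i<j$ | $R_{ij}$ | $(z_i,z_j)$ |
| $P(v,\rho,\sigma)$, for a node $v$ | $\Omega^2$ | $(h_{v,\rho}(z),h_{v,\sigma}(z))$ |
| $B(v,s)$, for an internal node $v$ | $\Omega^2$ | $(h_{v_0,s}(z),h_{v_1,s}(z))$ |
| $J(v,s,\rho,\sigma)$, for an internal node $v$ | $\Omega^6$ | $(h_{v_i,s}(z),h_{v_i,\rho}(z),h_{v_i,\sigma}(z))_{i=0,1}$ |

A *link* is a map from the labels of one table to the labels of another. We create these links:

- From $V(i)$ to $P(i,\rho,\sigma)$, the map $(h_{i,\rho},h_{i,\sigma})$.
- From $E(i,j)$ to $P(\mathrm{root},\{i,j\},\{i,j\})$, the map that writes the encoding of a pair twice.
- From $J(v,s,\rho,\sigma)$, six maps. They send a label $(a_i,a_i',a_i'')_{i=0,1}$ to
  - $(a_0,a_1)$ in $B(v,s)$;
  - $(a_i,a_i')$ in $P(v_i,s,\rho)$ and $(a_i,a_i'')$ in $P(v_i,s,\sigma)$, for $i=0,1$;
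  - $(F_{v,\rho}(a_0',a_1'),F_{v,\sigma}(a_0'',a_1''))$ in $P(v,\rho,\sigma)$.

Let $\tau=(kD)^{O(1)}$ be the total number of tables and links. If $\Phi$ is satisfiable, every link maps the intended label to the intended label. The converse holds in a robust form.

**Lemma 4.** *Suppose each table $T$ has a distribution $p_T$ supported on at most $L$ labels. Suppose also that, for each link $\pi$ from $T$ to $T'$, the image $\pi(p_T)$ is within $\delta$ of $p_{T'}$. Then $\Phi$ is satisfiable.*

*Proof.* Set $\varepsilon_0=\delta$ and $\varepsilon_t=4\varepsilon_{t-1}+10\delta$. We show by induction that each node $v$ of height $t$ has a distribution $\mu_v$ on $\Sigma^v$, with support of size at most $DL$, such that for all views $\rho,\sigma$,
$$p_{P(v,\rho,\sigma)}\text{ is within }\varepsilon_t\text{ of }(h_{v,\rho},h_{v,\sigma})(\mu_v).\tag{2}$$
At a leaf $i$, take $\mu_i=p_{V(i)}$.

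Let $v$ be internal. For $i=0,1$, decodability applied to $\mu_{v_i}$ gives decoders $\mathrm{dec}_{i,s}$. Their failure probabilities $\phi_{i,s}$ average at most $\delta$ over $s$. Let $\mu_{v,s}$ be the image of $p_{B(v,s)}$ under
$$(a_0,a_1)\mapsto(\mathrm{dec}_{0,s}(a_0),\mathrm{dec}_{1,s}(a_1)).$$
Put $\mu_v=\frac1D\sum_s\mu_{v,s}$. Its support has size at most $DL$, and it does not depend on $\rho$ or $\sigma$.

Fix $s,\rho,\sigma$. Draw $(a_i,a_i',a_i'')_{i=0,1}$ from $p_{J(v,s,\rho,\sigma)}$, and set $Z_i=\mathrm{dec}_{i,s}(a_i)$ and $Z=(Z_0,Z_1)$. By the link to $P(v_i,s,\rho)$ and the induction hypothesis, the law of $(a_i,a_i')$ is within $\delta+\varepsilon_{t-1}$ of $(h_{v_i,s},h_{v_i,\rho})(\mu_{v_i})$. Under the latter law, the second entry equals $h_{v_i,\rho}$ of the decoded first entry whenever decoding succeeds. Therefore
$$\Pr[a_i'\ne h_{v_i,\rho}(Z_i)]\le\delta+\varepsilon_{t-1}+\phi_{i,s}.$$
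The same bound holds for the event $a_i''\ne h_{v_i,\sigma}(Z_i)$.

Outside these four events, (1) shows that the link to $P(v,\rho,\sigma)$ sends the drawn label to $(h_{v,\rho}(Z),h_{v,\sigma}(Z))$. The image under that link has law within $\delta$ of $p_{P(v,\rho,\sigma)}$. By the link to $B(v,s)$, the law of $Z$ is within $\delta$ of $\mu_{v,s}$. Hence the distance from $p_{P(v,\rho,\sigma)}$ to $(h_{v,\rho},h_{v,\sigma})(\mu_{v,s})$ is at most
$$4\varepsilon_{t-1}+6\delta+2\phi_{0,s}+2\phi_{1,s}.$$
Averaging over $s$ and using convexity of the distance proves (2).

The recurrence gives $\varepsilon_t=(13\cdot4^t-10)\delta/3$, so $\varepsilon_{\log k}+\delta\le5k^2\delta$. By (2) and the link from $E(i,j)$, an assignment drawn from $\mu_{\mathrm{root}}$ violates $R_{ij}$ with probability at most $5k^2\delta$. There are fewer than $k^2/2$ relations, so it violates some relation with probability less than $5/6$. ∎

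### 4.2 Short Equations via Partial Sums

Introduce a variable $\xi_{T,a}$ for each label $a$ of each table $T$. Consider the equations
$$\sum_a\xi_{T,a}=1,\qquad\qquad\sum_{a:\,\pi(a)=a'}\xi_{T,a}=\xi_{T',a'}.\tag{3}$$
The first is imposed for each table $T$. The second is imposed for each link $\pi$ from $T$ to $T'$ and each label $a'$ of $T'$.

Whenever a left side has at least two terms, compute it by a balanced binary tree of partial sums. Each internal node of this tree gets a new variable, and an equation stating that it is the sum of its two children. In (3), replace the left side by the root variable.

Call the resulting system $\mathcal E$, and rename its variables $\xi_1,\dots,\xi_N$. We have $L\le N\le L^{O(1)}$. Each equation has the form
$$\sum_{u\in I}a_u\xi_u=a_0,\qquad1\le|I|\le3,\quad a_u\in\{+1,-1\},\quad a_0\in\{0,1\}.$$
Each variable occurs in at most $\tau$ equations, so there are at most $\tau N$ equations. The *residual* of a vector $\xi$ is the sum of $|\sum_{u\in I}a_u\xi_u-a_0|$ over all equations. Put $W=\tau(1+\lceil6\log|\Omega|\rceil)$.

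**Lemma 5.** *If $\Phi$ is satisfiable, then $\mathcal E$ has a solution in $\{0,1\}^N$ with at most $W$ ones. Conversely, if some $\xi\ge0$ has at most $L$ nonzero entries and residual at most $\delta/2$, then $\Phi$ is satisfiable.*

*Proof.* Give value 1 to the intended labels and 0 to the others. Each table contributes one nonzero label variable. Each table and each link contributes at most one path of nonzero partial sums, of length at most $\lceil6\log|\Omega|\rceil$.

For the converse, each equation in (3) is a signed sum of the short equations that replaced it. Different equations in (3) use disjoint sets of short equations. Writing $\xi_T=(\xi_{T,a})_a$, we get
$$\bigl|\|\xi_T\|_1-1\bigr|\le\delta/2,\qquad\|\pi(\xi_T)-\xi_{T'}\|_1\le\delta/2.$$
Let $p_T=\xi_T/\|\xi_T\|_1$. Then $\|p_T-\xi_T\|_1\le\delta/2$, and so $\|\pi(p_T)-p_{T'}\|_1\le3\delta/2$. The total variation distance is half of this norm, so Lemma 4 applies. ∎

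### 4.3 Low Dimension via Sketching

The system $\mathcal E$ has a large sparsity gap, but too many variables. We distribute the variables among buckets and keep only a short summary of each bucket. This needs two standard objects, which are constructed in the Appendix.

**Lemma 6.** *Let $1\le K\le N$ be an integer, and let $1/\beta$ be a positive integer. The following can be constructed in time $(N/\beta)^{O(1)}$. Each randomized construction fails with probability at most $1/10$.*

*(a) Sets $\Gamma(u)\subseteq[M]$ of size at most $\Delta$, for $u\in[N]$, such that $|\bigcup_{u\in S}\Gamma(u)|\ge A|S|$ whenever $|S|\le K$. The integers $1\le A\le\Delta$ depend only on $N$.*

- *Deterministically, $A=1$, $\Delta=(\log N)^{O(1)}$ and $M\le K(\log N)^{O(1)}$.*
- *With randomness, $\Delta=2A=O(\log N)$ and $M=16\Delta K$.*

*(b) Vectors $e_1,\dots,e_N\in\{-1,0,1\}^p$ with a common squared norm $\nu>0$, such that $|\langle e_u,e_{u'}\rangle|\le\beta\nu$ for $u\ne u'$.*

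- *Deterministically, $p=O(\beta^{-2}\log^2N)$.*
- *With randomness, $p=O(\beta^{-2}\log N)$.*

We use the parameters
$$\kappa=W\Delta,\qquad K=\Bigl\lfloor\frac{g\kappa}A\Bigr\rfloor+1,\qquad\frac1\beta=\Bigl\lceil\frac{8\tau\kappa}{\delta A}\Bigr\rceil,\qquad\eta=\frac{\delta}{4(13\tau N+M+1)}.$$
The choice of $C_1$ will ensure $K\le L$. Since $\kappa\ge A$, we have $2\beta\tau\le1$.

Each *bucket* $c\in[M]$ has an unknown mass $\zeta_c\in\mathbb R$ and an unknown vector $\psi_c\in\mathbb R^p$. These $M(p+1)$ real numbers form the *sketch*, and they are the only unknowns. For $c\in\Gamma(u)$, define the linear form
$$X_{u,c}=\frac{\langle\psi_c,e_u\rangle}{\nu}+\beta\zeta_c.$$
It serves as the estimate of $\xi_u$ given by bucket $c$.

The *hard inequalities* are the following.

- **(H1)** $\zeta_c\ge0$ for every $c$, and $\sum_c\zeta_c\le\kappa$.
- **(H2)** $0\le X_{u,c}\le2\zeta_c$ for every $u$ and every $c\in\Gamma(u)$.
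- **(H3)** For every equation $\sum_{u\in I}a_u\xi_u=a_0$ of $\mathcal E$, and every choice of buckets $c_u\in\Gamma(u)$ for $u\in I$,
$$\Bigl|\sum_{u\in I}a_uX_{u,c_u}-a_0\Bigr|\le2\beta\sum_{u\in I}\zeta_{c_u}.$$

The *soft inequalities* are $\zeta_c\le0$, one for each bucket.

Condition (H3) amounts to at most $2\Delta^3$ linear inequalities per equation. This is why the equations were made short. We can afford to list every choice of buckets, so the analysis may read each variable from its lightest bucket.

**Lemma 7.** *If $\Phi$ is satisfiable, some sketch satisfies all hard inequalities and all but at most $\kappa$ soft ones. Conversely, suppose a sketch satisfies each hard inequality up to additive error $\eta$, and has $\zeta_c>\eta$ for at most $g\kappa$ buckets. Then $\Phi$ is satisfiable.*

*Proof.* **Completeness.** Take the solution $\xi$ from Lemma 5 and set
$$\zeta_c=\sum_{u:\,c\in\Gamma(u)}\xi_u,\qquad\psi_c=\sum_{u:\,c\in\Gamma(u)}\xi_ue_u.$$
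The masses are nonnegative integers with sum at most $W\Delta=\kappa$. So (H1) holds, and at most $\kappa$ soft inequalities fail. For $c\in\Gamma(u)$, near orthogonality gives $|\langle\psi_c,e_u\rangle/\nu-\xi_u|\le\beta\zeta_c$. That is,
$$\xi_u\le X_{u,c}\le\xi_u+2\beta\zeta_c.$$
This implies (H3). It also implies (H2), because $0\le\xi_u\le\zeta_c$ and $2\beta\le1$.

**Soundness.** For each $u$, let $c_u$ be a bucket of least mass in $\Gamma(u)$, and let $\lambda_u=\zeta_{c_u}$. For $\theta\ge\eta$, put $S_\theta=\{u:\lambda_u>\theta\}$. Every bucket of every member of $S_\theta$ has mass greater than $\theta$.

If $S_\theta$ contained $K$ elements, they would have at least $AK>g\kappa$ such buckets, contrary to the hypothesis. Hence $|S_\theta|<K$. Expansion then applies to $S_\theta$ itself and gives
$$A\,|S_\theta|\le|\{c:\zeta_c>\theta\}|.$$
Integrate this over $\theta\ge\eta$. Using (H1) up to error $\eta$, we obtain
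$$\sum_u(\lambda_u-\eta)_+\le\frac1A\sum_c(\zeta_c-\eta)_+\le\frac1A\sum_c(\zeta_c+\eta)\le\frac{\kappa+(M+1)\eta}A.\tag{4}$$

Define $\xi_u=(X_{u,c_u})_+$ for $u\in S_\eta$, and $\xi_u=0$ otherwise. This vector is nonnegative and has fewer than $K\le L$ nonzero entries. By (H2), we have $X_{u,c_u}\ge-\eta$ for all $u$, and $X_{u,c_u}\le3\eta$ for $u\notin S_\eta$. Thus $|\xi_u-X_{u,c_u}|\le3\eta$ for all $u$.

For each equation, (H3) with the buckets $c_u$ now gives
$$\Bigl|\sum_{u\in I}a_u\xi_u-a_0\Bigr|\le10\eta+2\beta\sum_{u\in I}\lambda_u\le13\eta+2\beta\sum_{u\in I}(\lambda_u-\eta)_+.$$
Sum over the equations. Each variable occurs at most $\tau$ times, so (4) and $2\beta\tau\le1$ bound the residual by
$$(13\tau N+M+1)\eta+\frac{2\beta\tau\kappa}A\le\frac\delta4+\frac\delta4.$$
By Lemma 5, $\Phi$ is satisfiable. ∎

### 4.4 Training Data via Homogenization

*Proof of Theorem 1.* **Construction.** Add the trivial hard inequality $0\le0$. Write each inequality as $\langle\mathbf a,\omega\rangle\le t$, where $\omega$ is the sketch and $t$ is an integer. Let $Q=\nu/(\beta\eta)$ and $d=M(p+1)+2$. Associate with the inequality the point
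$$x=Q\cdot(\mathbf a,\,-t-\eta,\,0)\in\mathbb Z^d.$$
It is integral because $1/\beta$ and $1/\eta$ are integers, and the entries of $\mathbf a$ are integer combinations of $1/\nu$ and $\beta$. It is nonzero because $t+\eta\ne0$.

A soft inequality contributes the training point $x$. A hard inequality contributes the points $x,2x,\dots,(g\kappa+1)x$. All these points have label $-1$, and repeated points are kept once. Add equally many points with label $+1$, namely $(0,\dots,0,j)$ for $j=1,2,\dots$. The target is $x_t=0$ with $y_t=+1$. The classifier with $\mathbf w=(0,\dots,0,2)$ and $b=-1$ separates this dataset and labels the target $-1$.

**Completeness.** Suppose $\Phi$ is satisfiable, and let $\omega$ be the sketch from Lemma 7. Take $\mathbf w=(\omega,1,1)$ and $b=Q\eta/2$. The target and the positive points receive label $+1$. If $\omega$ satisfies an inequality, its point has $\langle\mathbf w,x\rangle\le-Q\eta$, so all positive integer multiples of $x$ receive label $-1$. Only the points of violated soft inequalities are misclassified. Hence $r\le\kappa$.

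**Soundness.** Suppose $f_{\mathbf w,b}(0)=+1$ and at most $g\kappa$ training points are misclassified. Then $b\ge0$, so every correctly classified negative point $x$ has $\langle\mathbf w,x\rangle<0$. Each hard inequality has a correctly classified multiple. Consequently $\langle\mathbf w,x\rangle<0$ holds for the points of all hard inequalities, and of all but at most $g\kappa$ soft ones.

The trivial inequality gives $w_{d-1}>0$. Rescale so that $w_{d-1}=1$, and let $\omega$ consist of the first $d-2$ weights. The condition $\langle\mathbf w,x\rangle<0$ then reads $\langle\mathbf a,\omega\rangle<t+\eta$. By Lemma 7, $\Phi$ is satisfiable.

**Choice of $C_1$.** In both versions, $\tau$, $W$ and $\Delta$ are at most $(k\log L)^{O(1)}$. Thus $K\le g(k\log L)^{C_2}$ for a constant $C_2$ independent of $C_1$. Since $\log L=C_1\ell$ and $g,k,\ell\le2^\ell$,
$$K\le C_1^{C_2}\,2^{(2C_2+1)\ell}.$$
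For a sufficiently large constant $C_1$, this is at most $2^{C_1\ell}=L$, as required. Fix such a $C_1$. Now $\log N=O(\ell)$. The running time, the number of points and the magnitudes of the features are all $L^{O(1)}=(k|\Sigma|g)^{O(1)}$.

**Dimension.** The deterministic constructions give $M\le g(k\ell)^{O(1)}$ and $p\le(k\ell)^{O(1)}$. This proves item 3.

The three randomized constructions all succeed with probability at least $7/10$. For them, $\tau=k^{O(1)}$ and $\kappa/A=2W\le k^{O(1)}\ell$. It follows that
$$K\le g\,k^{O(1)}\ell,\qquad M\le g\,k^{O(1)}\ell^2,\qquad1/\beta\le k^{O(1)}\ell,\qquad p\le k^{O(1)}\ell^3.$$
Therefore $d\le g\,k^{O(1)}\ell^5$. ∎

**Related problems.** In this dataset, $r$ is the least number of negative points in a closed halfspace containing the origin. This is the Tukey depth of the origin among those points, so Corollary 2 holds for Tukey depth. Adding $g\kappa+1$ copies of $(x_t,y_t)$ to the training data gives the same result for minimizing the errors of a halfspace.

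**A victim who minimizes training error.** The gap also applies to the attack of Section 3.2 against such a victim, however ties are broken. Add one feature, and two negative training points equal to plus and minus its unit vector. The dataset remains separable.

If $\Phi$ is satisfiable, flip these two labels and the at most $\kappa$ labels found above. The poisoned data is separable. Every separating classifier assigns $+1$ to $x_t$, which is the midpoint of the two new points.

If $\Phi$ is unsatisfiable and $j\le g\kappa/2$ labels are flipped, the victim's classifier makes at most $j$ errors on the poisoned data. It therefore makes at most $2j\le g\kappa$ errors on the clean data, and so labels $x_t$ as $-1$.

### 4.5 Upper Bound Robustness via Sampling

For comparison, we record what sampling achieves. The method is standard, and the analysis is the sampling lemma of Gärtner and Welzl (2001).

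For $S\subseteq[m]$, let $\mathrm{sol}(S)$ be the vector $(\mathbf w,b)$ of least Euclidean norm that satisfies $y(\langle\mathbf w,x\rangle+b)\ge1$ for the target and for all points indexed by $S$. Convex quadratic programming finds it, or reports that none exists, in polynomial time.

Given a rational $\alpha>1$, first try $S=[m]$. Then, for each guess $j\in[m]$, define $q$ by
$$\frac{1-q}q=\frac{(\alpha-1)j}{2(d+1)}.$$
Draw $\lceil4e^{2(d+1)/(\alpha-1)}\rceil$ sets $S$, each containing every index independently with probability $q$. Let $\hat r$ be the fewest training errors made by any solution found, or $m$ if none is found. Put $\check r=\hat r/\alpha$.

**Proposition 8.** *This is a randomized $\alpha$-approximation. For $\alpha=d/\log d$ it runs in polynomial time, and for $\alpha=d/(\log d)^c$ with constant $c$ it runs in quasipolynomial time.*

## 5 Conclusion and Future Work

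Under the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, the best ratio between upper and lower robustness bounds that can be guaranteed in randomized polynomial time lies between $d/(\log d)^{5+\varepsilon}$ and $d/\log d$. The exact power of the logarithm remains open. Our datasets have polynomially more points than features, and we do not know whether the factor $m/\mathrm{polylog}(m)$ is also hard.

## References

- Amaldi, E.; and Kann, V. 1998. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science* 209.
- Arora, S.; Babai, L.; Stern, J.; and Sweedyk, Z. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* 54.
- Cormode, G.; and Muthukrishnan, S. 2005. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55.
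- Daniely, A.; Linial, N.; and Shalev-Shwartz, S. 2014. From average case complexity to improper learning complexity. *STOC*. arXiv:1311.2272.
- Dinur, I.; Kindler, G.; Raz, R.; and Safra, S. 2003. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* 23.
- Gao, S. 2026. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.
- Gärtner, B.; and Welzl, E. 2001. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.
- Gupta, N.; Prabhu S, S.; Chakraborty, S.; and Venkatesh, R. 2025. On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722.
- Guruswami, V.; Ren, X.; and Sandeep, S. 2024. Baby PIH: parameterized inapproximability of Min CSP. *CCC*. arXiv:2310.16344.
- Guruswami, V.; Umans, C.; and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56.
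- Hair, I. M.; and Sahai, A. 2026. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
- Johnson, D. S.; and Preparata, F. P. 1978. The densest hemisphere problem. *Theoretical Computer Science* 6.
- Merkle, R. C. 1987. A digital signature based on a conventional encryption function. *CRYPTO*.
- Munteanu, A.; Omlor, S.; and Phillips, J. M. 2026. Hardness of high-dimensional linear classification. arXiv:2603.19061.
- Nelson, J.; Nguyen, H. L.; and Woodruff, D. P. 2014. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications* 441.
- Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54.
- Ta-Shma, A.; Umans, C.; and Zuckerman, D. 2007. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica* 27.
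- Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.

## Appendix: Remaining Proofs

The deterministic constructions use the following two published theorems. The randomized constructions use neither.

**Expanders** (Guruswami, Umans, and Vadhan 2009). *Let $G$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $H,t$ be positive integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, and for $s\in\mathbb F_q$, put*
$$\mathrm{PV}_s(f)=\bigl((f^{H^i}\bmod G)(s)\bigr)_{0\le i<t}\in\mathbb F_q^t.$$
*Every set $S$ of at most $H^t$ such polynomials satisfies*
$$\sum_{s\in\mathbb F_q}|\mathrm{PV}_s(S)|\ge\bigl(q-(n-1)(H-1)t\bigr)|S|.$$

**Dispersers** (Ta-Shma, Umans, and Zuckerman 2007). *There is an integer constant $a\ge1$ such that, for all integers $n\ge2$ and $1\le i\le n$, the following bipartite graph can be constructed in time $2^{O(n)}$. It has $2^n$ left vertices, left degree at most $n^a$, and at least $2^i/n^a$ right vertices. Every set of $2^i$ left vertices is adjacent to at least half of the right vertices.*

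### Proof of Lemma 3

For a map $h$ and a distribution $\mu$ on its domain, let $\mathrm{err}(h,\mu)$ be the least failure probability of a decoder. An optimal decoder returns a most likely preimage. With $S_\theta=\{z:\mu(z)>\theta\}$, this gives
$$\mathrm{err}(h,\mu)=1-\sum_{y}\max_{z:\,h(z)=y}\mu(z)=\int_0^1\bigl(|S_\theta|-|h(S_\theta)|\bigr)\,d\theta,\tag{5}$$
where $y$ ranges over the image of $h$.

**Deterministic construction.** Let $n=k\lceil\log|\Sigma|\rceil$. Let $H$ be the least power of two with $H\ge n(\log L+3)/\delta$. Set
$$D=q=H^2,\qquad t=\lceil\log_HL\rceil+2,\qquad\Omega=\mathbb F_q^t.$$
Then $D=(k\log L)^{O(1)}$ and $L^2\le|\Omega|\le(H^3L)^2$. Also $H^t\ge DL$ and $nHt\le\delta q$. In characteristic two, an irreducible $G$ of degree $n$ can be found deterministically in time polynomial in $n$ and $\log q$ (Shoup 1990).

Encode the letters of $\Sigma$ in binary, and give each variable its own block of $\lceil\log|\Sigma|\rceil$ coefficients. For $z\in\Sigma^v$, let $f_z$ be the polynomial that holds these encodings in the blocks of $v$ and zeros elsewhere. The map $z\mapsto f_z$ is injective on $\Sigma^v$, and $f_z=f_{z|_{v_0}}+f_{z|_{v_1}}$ at an internal node.

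Identify the seeds with $\mathbb F_q$, and define $h_{v,s}(z)=\mathrm{PV}_s(f_z)$. Since $H$ and $q$ are powers of two, $\mathrm{PV}_s$ is additive. So (1) holds with $F_{v,s}$ equal to addition. For every $S\subseteq\Sigma^v$ with $|S|\le DL$, the expander theorem gives
$$\frac1D\sum_s\bigl(|S|-|h_{v,s}(S)|\bigr)\le\delta|S|.$$
Decodability follows from (5), because $\int_0^1|S_\theta|\,d\theta=1$.

**Randomized construction.** Let $D=2k^2/\delta=6k^6$ and $|\Omega|=2D(DL)^2|\Sigma|$. Use injections at the leaves, and choose all values of all maps $F_{v,s}$ independently and uniformly. For an internal node $v$, write
$$\bar h_{v,s}(z)=\bigl(h_{v_0,s}(z|_{v_0}),h_{v_1,s}(z|_{v_1})\bigr).$$

Fix $v$ and a set $S\subseteq\Sigma^v$ of size $j$, where $1\le j\le DL$. Condition on the maps below $v$. For each seed $s$, reveal the values of $F_{v,s}$ on $\bar h_{v,s}(S)$ one at a time. At most $Dj$ values are revealed in total. Given the past, each repeats an earlier value for the same seed with probability at most $DL/|\Omega|$. The probability of at least $2kj$ repeats is therefore at most
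$$\Bigl(\frac{Dj\cdot DL}{|\Omega|}\Bigr)^{2kj}\le(2|\Sigma|)^{-2kj}.$$

There are fewer than $k$ internal nodes, and at most $|\Sigma|^{kj}$ sets of size $j$ at each. A union bound gives total failure probability at most $k\sum_{j\ge1}8^{-kj}<1/10$. Outside this event, every internal $v$ and every $S$ with $|S|\le DL$ satisfy
$$\sum_s\bigl(|\bar h_{v,s}(S)|-|h_{v,s}(S)|\bigr)\le2k|S|.$$

Let $\mu$ be a distribution on $\Sigma^v$ with support of size at most $DL$. Its marginals $\mu_0,\mu_1$ on the children obey the same support bound. Apply (5), and then decode the two halves separately. For a uniform seed $s$, this gives
$$\mathbb E_s\,\mathrm{err}(h_{v,s},\mu)\le\frac{2k}D+\mathbb E_s\,\mathrm{err}(\bar h_{v,s},\mu)\le\frac\delta k+\sum_{i=0,1}\mathbb E_s\,\mathrm{err}(h_{v_i,s},\mu_i).$$
The error at a leaf is zero, and there are fewer than $k$ internal nodes. By induction, the average error at every node is at most $\delta$. ∎

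### Proof of Lemma 6

Put $n=\lceil\log N\rceil$. Since $N\ge L\ge8$, we have $n\ge3$.

**(a), deterministic.** For each integer $i$ with $1\le i\le\log K$, take $4n^a$ copies of the disperser with parameters $n,i$. Let all these graphs share their left side and have disjoint right sides. Add one right vertex adjacent to every left vertex, and keep $N$ of the left vertices. Let $\Gamma(u)$ be the neighborhood of $u$.

A single vertex has at least one neighbor. If $2\le|S|\le K$, choose $i$ with $2^i\le|S|<2^{i+1}$. The copies at scale $i$ give $S$ at least $4n^a\cdot2^i/(2n^a)>|S|$ neighbors. So we may take $A=1$ and $\Delta=4n^{2a+1}+1$.

A disperser at scale $i$ has at most $2^{i+1}n^a$ right vertices, since $2^i$ left vertices reach half of them. Hence $M\le16n^{2a}K+1$.

**(a), randomized.** Let $\Delta$ be the least even integer that is at least $n+4$, and let $M=16\Delta K$. Each $u$ draws $\Delta$ buckets independently and uniformly.

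Fix a set of size $j\le K$. Given the past, each of its $\Delta j$ draws repeats an earlier one with probability at most $1/16$. The probability of at least $\Delta j/2$ repeats is at most
$$2^{\Delta j}\,16^{-\Delta j/2}=2^{-\Delta j}\le(16N)^{-j}.$$
Summing over all sets bounds the failure probability by $1/15$.

**(b), deterministic.** Choose a prime $q$ between $n/\beta$ and $2n/\beta$. Assign to each $u$ a distinct polynomial over $\mathbb F_q$ of degree less than $n$. Let $e_u$ be the indicator vector of its graph in $\mathbb F_q^2$. Then $p=q^2$ and $\nu=q$. Two distinct graphs share fewer than $n\le\beta q$ points.

**(b), randomized.** Take independent uniform vectors in $\{+1,-1\}^p$, where $p=\nu=\lceil2\beta^{-2}\ln(10N^2)\rceil$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-\beta^2p/2}\le1/(5N^2)$. There are fewer than $N^2/2$ pairs. ∎

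### Proof of Proposition 8

Every solution found labels the target as required, so $\hat r\ge r$. A linear classifier can be shifted slightly and rescaled to have margin at least 1 on a finite set, without changing its labels there. In particular, $S=[m]$ succeeds when $r=0$.

Suppose $r\ge1$, and consider the guess $j=r$. Let $U$ index the points classified correctly by a fixed optimal classifier. A sample $S$ lies inside $U$ with probability
$$(1-q)^r\ge e^{-rq/(1-q)}=e^{-2(d+1)/(\alpha-1)}.$$
Condition on this event. Then $\mathrm{sol}(S)$ exists, and $S$ contains each element of $U$ independently with probability $q$.

By the optimality conditions and Carathéodory's theorem, $\mathrm{sol}(S)$ is a nonnegative combination of the normals of at most $d+1$ tight constraints. Removing any other constraint leaves it optimal. So at most $d+1$ indices $i\in S$ have their constraint violated by $\mathrm{sol}(S\setminus\{i\})$. For each $i\in U$,
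$$\Pr[\mathrm{sol}(S)\text{ violates }i]=\frac{1-q}q\,\Pr[i\in S\text{ and }\mathrm{sol}(S\setminus\{i\})\text{ violates }i].$$
The expected number of violated constraints in $U$ is therefore at most $(d+1)(1-q)/q=(\alpha-1)r/2$.

By Markov's inequality, with conditional probability at least $1/2$ the solution makes at most $(\alpha-1)r$ errors in $U$, and hence at most $\alpha r$ errors in total. The probability that all trials fail is at most $e^{-2}<1/3$. The running time is $e^{2(d+1)/(\alpha-1)}$ times a polynomial in the input length, which gives the stated bounds. ∎
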